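# One Estimator for Every Confounding Strength: Exact Asymptotic Minimax Recommendation on Near-Square Rating Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that protect a recommender against unmeasured confounders ask for the confounding strength, which logs do not reveal. The protection is also thought to cost accuracy when confounding is absent. We show that, for worst-case squared error, both difficulties can vanish.

We consider a rank-$r$ preference matrix, independent user-item pairs, known nominal propensities, and sparse logs with about $d$ ratings per user, where $d$ grows faster than the squared logarithm of the dimension. Confounding is measured by the root mean square $\gamma$ of the pairwise log odds-ratio bounds. Suppose the numbers of users and items are within a factor of two. For fixed $r$ and $\gamma$ of order $\sqrt{r/d}$, we determine the exact asymptotic minimax risk over all estimators. One closed-form singular value shrinker, using neither $r$ nor $\gamma$, attains it at every such strength and rank. We also find the exact risk when randomized ratings are added, and attain it with asymptotically no harm to a given benchmark. For any fixed aspect ratio, we find the optimal trade-off between the coefficients of squared bias and rank in a risk bound.

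**KEYWORDS:** Recommendation, Unmeasured confounder, Minimax risk, Singular value shrinkage

## 1 INTRODUCTION

A recommender learns from ratings that were not logged at random. If an unrecorded cause of exposure also affects the rating, propensity weighting converges to the wrong matrix. Two kinds of remedy are common.

- *Sensitivity-based methods* bound the confounder's effect on the exposure odds by a parameter $\Gamma$. Ding et al. [9] train against the worst weights within this bound (RD). They add a benchmark model (BRD) so that robustness does not cost accuracy, and leave the automatic choice of $\Gamma$ open.
- *Randomization-based methods* correct the logs with a small randomized sample [5, 19].

Their guarantees do not say how accurate a recommender can be. They also do not say whether knowing the confounding strength helps, or how much randomized data is needed to do better.

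We answer these questions for matrix factorization in the regime where confounding bias and sampling error are comparable. Take a square matrix with $d$ ratings per user, fixed rank $r$, and root-mean-square confounding strength $\gamma=g\sqrt{r/d}$. Under the conditions of Section 2, the minimax mean squared error is asymptotic to
$$\frac rd\,\sup_{x\ge1}\,(x+g)^2\Big(\frac2{x^2}-\frac1{x^4}\Big).$$
It is attained by discarding the singular values of the normalized log matrix up to the noise edge $2$ (with a vanishing margin), and replacing each larger one by
$$y\mapsto \tfrac14\big(y+3\sqrt{y^2-4}\big).$$
This rule contains neither $g$ nor $r$. Knowing them would not improve the worst case.

Our contributions are the following.

- For aspect ratios in $[1/2,2]$, we find the exact minimax risk and one estimator that attains it at every $g$ and $r$ (Theorem 4.1).
- For the same shapes, we find the exact risk with added randomized ratings, and attain it with an asymptotic no-harm guarantee (Theorem 4.2).
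- For every fixed aspect ratio, we characterize the attainable risk bounds that are linear in squared bias and rank (Theorem 4.3).

The upper bounds hold in the uniform-$\Gamma$ model of [9]. The matching lower bounds let the strength vary across pairs. With a common strength, we prove optimality only up to an explicit factor (Corollary 5.1).

## 2 PROBLEM FORMULATION

There are $n$ users and $m$ items. Each pair $(u,i)$ has:

- *Potential outcome*: the rating $R_{ui}\in[-1,1]$ that exposure would produce.
- *Treatment*: the exposure $o_{ui}\in\{0,1\}$. The log contains $R_{ui}$ when $o_{ui}=1$.
- *Unmeasured confounder*: a variable $h_{ui}$ with $o_{ui}\perp R_{ui}\mid h_{ui}$.

These triples are independent across pairs. The nominal propensities $p_{ui}=\mathbb P(o_{ui}=1)\in[p,1)$ are known. The true propensities $\tilde p_{ui}=\mathbb P(o_{ui}=1\mid h_{ui})$ satisfy
$$\frac1{\Gamma_{ui}}\le\frac{\tilde p_{ui}(1-p_{ui})}{p_{ui}(1-\tilde p_{ui})}\le\Gamma_{ui},\qquad \frac1{nm}\sum_{u,i}\log^2\Gamma_{ui}\le\gamma^2.\tag{1}$$
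The model of [9] is the case $\Gamma_{ui}\equiv e^\gamma$.

The target is $M_{ui}=\mathbb ER_{ui}$, whereas the logs reflect $Q_{ui}=\mathbb E[R_{ui}\mid o_{ui}=1]$. Let $\mathcal P(r,\gamma)$ be the set of instances satisfying (1) with $\operatorname{rank}M\le r$. No structure is imposed on $Q$.

Write $\|\cdot\|$ for the Frobenius norm, and put
$$N=\sqrt{nm},\qquad d=pN,\qquad \kappa=\sqrt{n/m}+\sqrt{m/n},$$
$$\operatorname{Risk}(\hat M)=\mathbb E\|\hat M-M\|^2/N^2,\qquad \Delta=\|Q-M\|/N.$$
The risk is the excess of the ideal squared loss of [9] on fresh ratings.

The bias satisfies $\Delta\le\gamma$. Indeed, by Bayes' rule the laws of $h_{ui}$ given $o_{ui}=0$ and given $o_{ui}=1$ have likelihood ratio in $[\Gamma_{ui}^{-1},\Gamma_{ui}]$. Their total variation distance is therefore at most $(\Gamma_{ui}-1)/(\Gamma_{ui}+1)\le\frac12\log\Gamma_{ui}$. This gives $|M_{ui}-Q_{ui}|\le\log\Gamma_{ui}$.

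**Regime.** All limits take $N\to\infty$ with
$$n/m\text{ fixed},\qquad p\to0,\qquad d/\log^2N\to\infty.\tag{2}$$

**Notation.** A bar denotes rescaling: $\bar X=(\sqrt d/N)X$. For $x>1$, set $z=x^{-2}$ and
$$A=1+\kappa z+z^2,\qquad P=\kappa+3z-z^3,\qquad E=\kappa+6z+3\kappa z^2+2z^3,$$
$$y(x)=x\sqrt A,\qquad \rho(x)=(1-z^2)/\sqrt A.$$
For $x\le1$, set $\rho(x)=0$ and $y(x)=y_+:=\sqrt{\kappa+2}$. A signal singular value $x$ appears in the data at $y(x)$, and $\rho(x)$ is the cosine between the true and observed rank-one components (Lemma A.1).

## 3 PROPOSED METHODS

### 3.1 Motivation

Adversarial reweighting does not prevent a factor model from amplifying the bias.

**Theorem 3.1.** *Suppose all nominal propensities are equal.*

*(a) Every minimizer of the RD-IPS loss of [9] minimizes the IPS loss. The same holds for BRD-IPS when its benchmark minimizes the IPS loss.*

*(b) For even $n,m$ and rank-one $M$, the rank-one minimizer of the expected squared IPS loss can have $\operatorname{Risk}/\Delta^2$ arbitrarily close to $(3+\sqrt5)/2$.*

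We therefore adjust the spectrum of the data instead of the weights.

### 3.2 Confounding-Robust Shrinkage

Suppose a component has true amplitude $\mu$ and a confounder reduces it to $x$. The best coefficient for the observed component is $\rho(x)\mu$, with loss $\mu^2(1-\rho(x)^2)$. If the confounder has budget $g=\mu-x$ and maximizes this loss over $x$, then $\mu\rho\rho'=1-\rho^2$. At its optimum, the best coefficient is thus
$$\eta_*(x)=\frac{1-\rho(x)^2}{\rho'(x)}=y(x)\,\frac PE.\tag{3}$$
The budget has cancelled. This calculation only suggests the rule. Section 4 shows that it also withstands confounders that rotate components or create false ones.

Set $\eta_*=0$ on $[0,1]$. Define $f_*(y(x))=\eta_*(x)$ for $x>1$, and $f_*=0$ on $[0,y_+]$. Fix a smooth nondecreasing $\chi$ that equals $0$ below $1$ and $1$ above $2$. Functions act on rectangular matrices through their singular values.

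**Algorithm 1: Confounding-Robust Shrinkage (CRS)**

1. Keep each logged rating with probability $p/p_{ui}$, and round it randomly to $\pm1$, preserving its mean.
2. Let $Y$ contain the kept ratings divided by $\sqrt d$, with zeros elsewhere. Then $\mathbb EY=\bar Q$.
3. Let $f_N(y)=\chi((y-y_+)/c_N)\,f_*(y)$.
4. Return $(N/\sqrt d)f_N(Y)$, with entries clipped to $[-1,1]$.

The margin $c_N$ tends to zero sufficiently slowly. It does not depend on $r$, $\gamma$ or the instance.

### 3.3 Benchmarked CRS with Randomized Ratings

As in the experiments of [9], suppose there are two further samples. Both consist of fresh ratings with means $M_{ui}$, and all samples are independent.

- The *trial* rates each pair independently with probability $\tau p$, for a fixed known $\tau\ge0$.
- The *validation set* rates $n_v$ independent uniform pairs, where $n_v/d\to\infty$ and $n_v=o(Nd)$. It is a vanishing fraction of the log.

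Let $Y^{\rm tr}$ contain the rounded trial ratings divided by $\tau\sqrt d$. For $\alpha\in[0,1]$, put $s_\alpha^2=\alpha^2+(1-\alpha)^2/\tau$ and
$$\hat M_\alpha=\operatorname{clip}\Big[\frac{Ns_\alpha}{\sqrt d}\,f_N\Big(\frac{\alpha Y+(1-\alpha)Y^{\rm tr}}{s_\alpha}\Big)\Big].\tag{4}$$
If $\tau=0$, only $\alpha=1$ and $s_1=1$ are used.

*Benchmarked CRS* (BCRS, Algorithm 2) uses the validation set to choose among these estimates and a benchmark $\hat M^{(0)}$. The benchmark can be any estimate with entries in $[-1,1]$ that is independent of the validation set.

### 3.4 CRS for Arbitrary Shapes

For $\lambda>1$, define
$$\Phi_\lambda(\eta,x)=\eta^2(1-\rho(x)^2)+\frac\lambda{\lambda-1}\big(x-\eta\rho(x)\big)^2.$$
Its minimizer over $0\le\eta\le\sqrt\lambda\,x$ is
$$\eta_\lambda(x)=\min\Big\{\sqrt\lambda\,x,\ \frac{\lambda\rho(x)x}{\lambda-1+\rho(x)^2}\Big\}.$$
The estimator CRS$_\lambda$ is Algorithm 1 with a smoothed $\eta_\lambda$ in place of $\eta_*$.

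Put $B(\lambda)=\sup_{x\ge0}\Phi_\lambda(\eta_\lambda(x),x)$. For $x>1$ we have $x^2(1-\rho^2)=P/A\le\kappa$. Trying $\eta=\rho x$ gives $B(\lambda)\le\kappa\lambda/(\lambda-1)$, and taking $x=1$ gives $B(\lambda)>1$.

## 4 THEORETICAL ANALYSIS

Define
$$\Psi_\tau(g)=\sup_{x\ge0}\ (x+g)^2\Big[1-\rho\Big(\sqrt{x^2+\tau(x+g)^2}\Big)^2\Big],\qquad \Psi=\Psi_0.$$
The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=\kappa$ and $(g+1)^2\le\Psi(g)\le(g+\sqrt\kappa)^2$. All results assume (2).

**Theorem 4.1 (exact risk, attained without knowing the strength).** *Let $1/2\le n/m\le2$.*

*(a) Uniformly over $1\le r\le d$ and all instances with $\operatorname{rank}M\le r$,*
$$\operatorname{Risk}(\mathrm{CRS})\le(1+o(1))\,\frac rd\,\Psi\big(\Delta\sqrt{d/r}\big).$$

*(b) Fix $r\ge1$ and $g\ge0$, and let $\gamma=g\sqrt{r/d}$. Then*
$$\lim\ \frac dr\ \inf_{\hat M}\ \sup_{\mathcal P(r,\gamma)}\operatorname{Risk}(\hat M)=\Psi(g).$$
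*The infimum is over all estimators based on the logs, including those that know $r$ and $\gamma$. CRS attains the limit for every $r$ and $g$.*

CRS is thus minimax when confounding is absent, and remains minimax at each fixed $g>0$. In this worst-case sense, robustness costs no accuracy. Part (a) also covers strong confounding. When bias dominates, the bound is $(1+o(1))\Delta^2$, so the amplification of Theorem 3.1(b) disappears.

**Theorem 4.2 (exact value of randomized ratings).** *Let $1/2\le n/m\le2$. Fix $r\ge1$ and $g,\tau\ge0$, and let $\gamma=g\sqrt{r/d}$. With the logs and the samples of Section 3.3,*
$$\lim\ \frac dr\ \inf_{\hat M}\ \sup_{\mathcal P(r,\gamma)}\operatorname{Risk}(\hat M)=\Psi_\tau(g).$$
*BCRS attains this limit without knowing $r$ or $g$. Uniformly over instances, it also satisfies*
$$\operatorname{Risk}(\mathrm{BCRS})\le(1+o(1))\operatorname{Risk}(\hat M^{(0)})+o(1/d).$$

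The case $\tau=0$ shows that a randomized sample that is a vanishing fraction of the log cannot lower the limiting minimax risk. It can still provide the no-harm guarantee.

**Theorem 4.3 (the optimal trade-off for every shape).** *Fix any aspect ratio and any $\lambda>1$.*

*(a) Uniformly over $1\le r\le d$ and all instances with $\operatorname{rank}M\le r$,*
$$\operatorname{Risk}(\mathrm{CRS}_\lambda)\le(1+o(1))\big(\lambda\Delta^2+B(\lambda)\,r/d\big).$$

*(b) Suppose that for every fixed $r$ and $g$, some estimator based on the logs satisfies*
$$\limsup\ \frac dr\sup_{\mathcal P(r,\,g\sqrt{r/d})}\operatorname{Risk}\le\lambda g^2+B'.$$
*Then $B'\ge B(\lambda)$.*

## 5 THE SQUARE CASE

We report no experiments. Instead, we evaluate the formulas for $n=m$.

Here $P=(1+z)^2(2-z)$ and $E=2(1+z)^3$, so $\eta_*(x)=x-1/(2x)$. The optimal shrinker for unconfounded data is $x-1/x$ [12, 25]. Protection against confounding halves its correction, because a weak component may be a strong preference that the confounder has partly hidden.

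Lemma A.5 gives the risk curve, parametrized by $z\in(0,1)$, and the trade-off:
$$g=\frac{\sqrt z}{2(1-z)},\qquad \Psi(g)=\frac{(2-z)^3}{4(1-z)^2},\qquad B(\lambda)=\frac{\lambda}{2(\sqrt\lambda-1)}\quad(1<\lambda<4).\tag{5}$$
Bias and sampling error reinforce each other. At $g=1$, adding the squared bias to the unconfounded risk would give $3$, but $\Psi(1)\approx4.41$.

**Corollary 5.1 (a common $\Gamma$).** *Let $n=m$, fix $r\ge2$ and $g\ge0$, and restrict $\mathcal P(r,g\sqrt{r/d})$ to $\Gamma_{ui}\equiv e^\gamma$. The worst-case risk of CRS is asymptotically at most $\frac{25}{16}\cdot\frac r{r-1}$ times the minimax risk from logs.*

## 6 RELATED WORK

**Sensitivity Analysis.** The odds-ratio model is due to Tan [26], and benchmarked robust learning to Kallus and Zhou [15]. Mean-square budgets appear in [27], and pair-specific strengths for recommendation in [20]. Sharp bounds on causal effects [11, 24] take the strength as an input. For scalar parameters, [1, 6] study the cost of combining biased and unbiased data when the bias is unknown.

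**Missing Data.** Ma et al. [21] derive minimax rates for estimation under bounded departures from random missingness. Chen et al. [7] study matrix completion with informative missingness. The order $\Delta^2+r/d$ already follows, up to logarithms, from nuclear-norm oracle inequalities [16]. Bounds of that kind cannot tell whether robustness, or ignorance of $\gamma$, has a constant-factor price.

**Singular Value Shrinkage.** Optimal shrinkers for unbiased data were derived in [12, 23, 25] from the limits in [4]. Donoho and Gavish [10] find the minimax risk of soft thresholding. Barash and Gavish [3] treat random contamination, whereas our bias is adversarial and can have full rank. Equivariance is used in [25], and the rank-one Gaussian Bayes risk appears in [22]. Our transfer of the lower bound to sparse ratings follows the channel-universality method of [8, 17]. To our knowledge, the shrinker (3), its simultaneous minimaxity, and the formulas for $\Psi_\tau$ and $B$ are new.

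## 7 CONCLUSION

For near-square matrices of fixed rank, with mean-square confounding on the scale of the sampling error, we found the exact minimax risk with and without randomized data. The confounding strength need not be estimated to attain it.

We have not determined the exact constant for a common $\Gamma$, or the exact risk at a given rank for more elongated matrices. Our risk is also a worst case over propensities bounded below by $p$. Adapting to a given uneven propensity profile remains open.

## A APPENDIX

### A.1 Theoretical Proof

Call an $n\times m$ matrix $Z$ a *noise matrix* if its entries are independent and centered, with
$$|Z_{ui}|\le C_0/\sqrt d,\qquad |N\operatorname{Var}Z_{ui}-1|\le C_0p$$
for a fixed $C_0$. The matrix $Y-\bar Q$ qualifies. So does the centered argument of $f_N$ in (4), uniformly in $\alpha$.

The *dilation* of $X$ is $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and $H$ denotes the dilation of $Z$.

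**Lemma A.1 (known results).**

*(a) [18, Theorem 4.9] Let $Z$ have independent centered entries bounded by $\sigma_*$, with row and column variance sums at most $\sigma_1^2$ and $\sigma_2^2$. For integers $q\ge1$,*
$$(\mathbb E\|Z\|_{\rm op}^{2q})^{1/2q}\le(nm)^{1/2q}(\sigma_1+\sigma_2+C\sqrt q\,\sigma_*).$$

*(b) [4, Theorems 2.8–2.9 and Section 3.1] Let $Z$ have i.i.d. Gaussian or Rademacher entries of variance $1/N$. Let $U,V$ be uniform orthonormal $K$-frames, independent of each other and of $Z$. Fix $K$ and $x>0$. The top $K$ singular values of $xUV^\top+Z$ converge to $y(x)$, and the next converges to $y_+$. For $x>1$, each of the top $K$ singular pairs satisfies $\|U^\top\hat{\mathbf u}\|\,\|V^\top\hat{\mathbf v}\|\to\rho(x)$. If also $K=1$, the signed product converges to $\rho(x)$.*

*(c) [13] For standard Gaussian noise $\xi$, the derivative in $t$ of $I(\Theta;\sqrt t\,\Theta+\xi)$ is half the minimum mean squared error (mmse) of $\Theta$.*

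*(d) [14, Theorem 7.1] Suppose responses and $J$ candidate predictors lie in $[-1,1]$. For $\epsilon\in(0,1)$, the candidate with least squared error on $n_v$ independent validation points has risk at most $(1+\epsilon)$ times the smallest candidate risk, plus $C(1+\log J)/(\epsilon n_v)$.*

Taking $q=\lceil\log^{3/2}N\rceil$ in (a) and applying Markov's inequality shows that, for each fixed $c>0$, a noise matrix satisfies
$$\mathbb P(\Omega^c)=O(N^{-2}),\qquad \Omega=\{\|Z\|_{\rm op}\le y_++c/2\}.\tag{6}$$

Let $\nu_1,\nu_2$ be the symmetrized Marchenko–Pastur laws on $[-y_+,y_+]$ that give the limiting spectral measure of $H$ at a user coordinate and at an item coordinate. For a function $F$, write $F^\circ=\operatorname{diag}(\nu_1(F)I_n,\nu_2(F)I_m)$.

**Lemma A.2 (isotropy).** *Fix a continuous $F$. Uniformly over noise matrices and deterministic orthogonal projections $\Pi$ of rank $J=O(d)$,*
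$$\mathbb E\big[\|\Pi(F(H)-F^\circ)\Pi\|^2;\Omega\big]=o(J).$$

*Proof.* By polynomial approximation on $\Omega$, it suffices to treat $F(y)=y^l$ without the restriction to $\Omega$. Expand the entries of $H^l$ over walks. An edge used once has expectation zero. An edge used $w\ge2$ times contributes $O(N^{-1}d^{-(w-2)/2})$.

For one or two closed walks from a given vertex, only trees with every edge used twice survive in the limit. Two such walks are edge-disjoint, since each uses every tree edge an even number of times. Hence each diagonal entry of $H^l$ converges in $L^2$, uniformly, to its Marchenko–Pastur moment. The diagonal part $\Lambda$ of $F(H)-F^\circ$ therefore satisfies
$$\mathbb E\|\Pi\Lambda\Pi\|^2\le\sum_a\Pi_{aa}\,\mathbb E\Lambda_{aa}^2=o(J).$$

For the off-diagonal part $O$,
$$\mathbb E\|\Pi O\Pi\|^2=\sum_{a\ne b,\ a'\ne b'}\Pi_{aa'}\Pi_{bb'}\,\mathbb E[O_{ab}O_{a'b'}].$$
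Let $t$ be the number of distinct indices among $a,b,a',b'$. A connected union of the two walks with $v$ vertices has at least $v-1$ edges and $v-t$ free vertices. Such unions contribute $O(N^{1-t})$.

A disconnected union has $t=4$ and at least $v-2$ edges. Since $a\ne b$, some edge is used an odd number of times, hence at least three times. Such unions contribute $O(N^{-2}d^{-1/2})$.

Now use $\sum_{a,b}\Pi_{ab}^2=\sum_a\Pi_{aa}=J$ and Cauchy–Schwarz. The terms with $t=4$ sum to $o(J)$, those with $t=3$ to $O(J^{3/2}/N)$, and those with $t=2$ to $O(J^2/N)$. All are $o(J)$ because $d=o(N)$. ∎

Call $f$ *regular* if it is $C^1$, vanishes on $[0,y_++c]$ for some $c>0$, and equals $y\varphi(y^{-2})$ for large $y$, with $\varphi$ analytic at $0$ and $\varphi(0)=1$. Its *profile* is $\eta(x)=f(y(x))$.

For a singular value decomposition $\bar Q=\sum_jx_j\mathbf u_j\mathbf v_j^\top$, write $\eta_j=\eta(x_j)$, $\rho_j=\rho(x_j)$ and
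$$\mathcal L_\eta=\Big\|\sum_j\eta_j\rho_j\mathbf u_j\mathbf v_j^\top-\bar M\Big\|^2+\sum_j\eta_j^2(1-\rho_j^2).$$
The next lemma needs no spectral gaps, and allows $\bar Q$ to have full rank and diverging singular values.

**Lemma A.3 (uniform risk formula).** *Fix a regular $f$. Uniformly over noise matrices and deterministic $\bar Q,\bar M$ with $\operatorname{rank}\bar M\le r$ and $k:=r+\|\bar Q-\bar M\|^2=O(d)$,*
$$\mathbb E\big[\|f(\bar Q+Z)-\bar M\|^2;\Omega\big]=\mathcal L_\eta+o(k).$$

*Proof.* The Eckart–Young theorem gives
$$\sum_j\min(x_j^2,1)\le k.\tag{7}$$
Put $e(x)=\eta^2-2\eta\rho x+x^2$ and $w(x)=\eta\rho-x$. Both $\eta-x$ and $x^2(1-\rho)$ are bounded, so $e(x)\le C\min(x^2,1)$. Hence $\mathcal L_\eta=O(k)$.

If $X,X'$ are normal matrices with unit eigenvectors $\phi,\phi'$, then
$$|\langle\phi,(F(X)-F(X'))\phi'\rangle|\le\operatorname{Lip}(F)\,|\langle\phi,(X-X')\phi'\rangle|.\tag{8}$$
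We extend $f$ as an odd function, so that it commutes with dilation. All estimates below are on $\Omega$.

*Step 1: remove small singular values.* Fix $\delta\in(0,1)$. Let $Q'$ be the part of $\bar Q$ with $x_j>\delta$. By (7), its rank $K$ is at most $k/\delta^2$, and $D=Q'-\bar M$ satisfies $\|D\|^2\le4k$.

By Weyl's inequality and (7), both $f(\bar Q+Z)$ and $f(Q'+Z)$ have rank $O(k)$, with a constant independent of $\delta$. The left side of (8) vanishes unless $f$ is nonzero at one of the two eigenvalues. Summing squares over the remaining pairs gives
$$\|f(\bar Q+Z)-f(Q'+Z)\|\le C\delta\sqrt k.$$
Replacing $\bar Q$ by $Q'$ does not change $\mathcal L_\eta$.

*Step 2: pass to resolvents.* Let $\mathbf Q,\mathbf D$ be the dilations of $Q',D$, and let $\psi(y)=y-f(y)$. Since $\psi(H)=H$,
$$W:=f(H+\mathbf Q)-\mathbf Q=\psi(H)-\psi(H+\mathbf Q),$$
and the loss is $\frac12\|W+\mathbf D\|^2$.

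Regularity makes $\psi$ a $C^1$ function of $\omega=(y-\mathrm i)/(y+\mathrm i)$ on the whole unit circle. Trigonometric polynomials are dense in $C^1$, and multiple poles are $C^1$ limits of combinations of simple poles. So there is
$$\psi_0(y)=a_0+\sum_\ell \frac{a_\ell}{y-\zeta_\ell},\qquad\zeta_\ell\notin\mathbb R,$$
such that $\psi-\psi_0$ is $\delta^3$-Lipschitz in $\omega$.

Put $W_0=\psi_0(H)-\psi_0(H+\mathbf Q)$. The unitaries $\omega(H)$ and $\omega(H+\mathbf Q)$ differ by a matrix of rank at most $2K$. Thus (8) gives
$$\|W-W_0\|\le3\delta^3\sqrt K.\tag{9}$$
With $G_\ell=(H-\zeta_\ell)^{-1}$, Woodbury's identity reads
$$W_0=\sum_\ell a_\ell G_\ell T_\ell G_\ell,\qquad T_\ell=(\mathbf Q^{-1}+G_\ell)^{-1}.$$
In the definition of $T_\ell$, both matrices are compressed to the range of $\mathbf Q$.

*Step 3: decouple the components.* Let $\Pi$ project onto the sum of the ranges of $\mathbf Q$ and $\mathbf D$. For fixed $\delta$, its rank is $O(k)$. Define $T_\ell^\circ$ by using $G_\ell^\circ$ in place of $G_\ell$.

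The imaginary parts of $G_\ell$ and $G_\ell^\circ$ are definite and bounded away from zero, while $\mathbf Q^{-1}$ is Hermitian. So $T_\ell$ and $T_\ell^\circ$ have bounded operator norms, whatever the $x_j$. Lemma A.2 then gives $\|T_\ell-T_\ell^\circ\|=o(\sqrt k)$ in mean square.

After this replacement, $\|W_0\|^2$ and $\langle W_0,\mathbf D\rangle$ are fixed linear combinations of
$$\operatorname{tr}(T_\ell^\circ F\,T_{\ell'}^{\circ*}F)\ \text{ with }F=G_\ell G_{\ell'}^*,\qquad\text{and}\qquad \operatorname{tr}(T_\ell^\circ G_\ell\mathbf DG_\ell).$$
Each function of $H$ in these traces is compressed by $\Pi$. By Lemma A.2 and Cauchy–Schwarz, replacing it by its deterministic version costs $o(k)$ in $L^1$.

Finally, $T_\ell^\circ$ is block diagonal on the planes spanned by $(\mathbf u_j,0)$ and $(0,\mathbf v_j)$. Its $j$th block depends only on $x_j$. So there are real functions $e_0,w_0$, determined by $\psi_0$ and the aspect ratio, such that up to $o(k)$ in $L^1$,
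$$\tfrac12\|W_0\|^2=\sum_{j\le K}e_0(x_j),\qquad \tfrac12\operatorname{Re}\langle W_0,\mathbf D\rangle=\sum_{j\le K}w_0(x_j)\,\mathbf u_j^\top D\mathbf v_j.\tag{10}$$

*Step 4: identify the functions.* Fix $x>\delta$. Apply (10) to $Q'=x\mathbf u\mathbf v^\top$ and $D=\mathbf u\mathbf v^\top$, with Rademacher noise, conditionally on uniform $\mathbf u,\mathbf v$. By Lemma A.1(b), $\frac12\|W\|^2\to e(x)$ and $\frac12\langle W,\mathbf D\rangle\to w(x)$. Comparing with (9) for $K=1$ gives
$$|e_0(x)-e(x)|+|w_0(x)-w(x)|\le C\delta^3.$$
The constant is independent of $x$ and $\delta$, because $e$ is bounded.

In the general case, replacing $e_0,w_0$ by $e,w$ in (10) therefore costs $C\delta^3(K+\sqrt K\|D\|)=O(\delta k)$. Up to $O(\delta k)+o(k)$, the expected loss is
$$\|D\|^2+\sum_{j\le K}\big(e(x_j)+2w(x_j)\mathbf u_j^\top D\mathbf v_j\big)=\mathcal L_\eta.$$
Let $N\to\infty$, and then $\delta\to0$. ∎

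**Smoothing.** Let $\eta$ be $\eta_*$ or $\eta_\lambda$. Both have the required form at infinity, since $y^{-2}=z/A$ makes $z$ analytic in $y^{-2}$. For each $\epsilon>0$, there is a regular profile $\tilde\eta$ with $0\le\tilde\eta\le\eta+\epsilon$ everywhere and $|\tilde\eta-\eta|\le\epsilon$ on $[1+\epsilon,\infty)$. For $\eta_*$, the cutoff in Algorithm 1 with a small fixed margin provides one.

At most $k$ singular values exceed $1$, we have $\rho(1+\epsilon)=O(\epsilon)$, and $\eta^2(1-\rho^2)$ is bounded. Hence $\mathcal L_{\tilde\eta}\le\mathcal L_\eta+O(\epsilon k)$. Clipping cannot increase the loss, and by (6) the event $\Omega^c$ contributes $o(1)$. Letting $\epsilon\to0$ slowly gives, uniformly,
$$d\cdot\operatorname{Risk}\le\mathcal L_\eta+o(k).\tag{11}$$

**Lemma A.4 (reduction to one component).** *Let $\lambda>1$, and suppose $0\le\eta(x)\le\sqrt\lambda\,x$ for all $x$. If $\operatorname{rank}\bar M\le r$, then*
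$$\mathcal L_\eta\le\lambda\|\bar Q-\bar M\|^2+r\sup_x\Phi_\lambda(\eta(x),x).$$

*Proof.* Put $X=\sum_j(\lambda x_j-\eta_j\rho_j)\mathbf u_j\mathbf v_j^\top$. Expanding gives
$$\mathcal L_\eta-\lambda\|\bar Q-\bar M\|^2=\sum_j(\eta_j^2-\lambda x_j^2)+2\langle X,\bar M\rangle-(\lambda-1)\|\bar M\|^2.$$
By Eckart–Young, the last two terms are at most the sum of the $r$ largest values of $(\lambda x_j-\eta_j\rho_j)^2/(\lambda-1)$. Each of these $r$ indices contributes
$$\eta_j^2-\lambda x_j^2+\frac{(\lambda x_j-\eta_j\rho_j)^2}{\lambda-1}=\Phi_\lambda(\eta_j,x_j).$$
Every other index contributes $\eta_j^2-\lambda x_j^2\le0$. ∎

**Lemma A.5 (one shrinker for all budgets).** *Let $1/2\le n/m\le2$, so that $4\le\kappa^2\le9/2$. There is a continuous decreasing bijection $g\mapsto x_g$ from $(0,\infty)$ to $(1,\infty)$ such that*
$$\Psi(g)=(x_g+g)^2(1-\rho(x_g)^2).$$
*For every $g\ge0$, if $\operatorname{rank}\bar M\le r$ and $\|\bar Q-\bar M\|^2\le rg^2$, then $\mathcal L_{\eta_*}\le r\Psi(g)$.*

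*Proof.* Write $\eta=\eta_*$ and take $x>1$. We have $1-\rho^2=zP/A$ and $\rho'=zE/(xA^{3/2})$, which verifies (3). Define
$$\mu=\eta/\rho,\qquad g_*=\mu-x,\qquad b=x-\eta\rho,\qquad \lambda_*=\mu(1-\rho^2)/g_*.$$
These satisfy $b=(\lambda_*-1)g_*$. Put
$$S=\kappa^2-3+2\kappa z+6z^2+2\kappa z^3+z^4,\qquad L=3+4\kappa z+6z^2-z^4.$$
Then $PA-(1-z^2)E=zS$ and $E-(1-z^2)P=zL$. Consequently,
$$g_*=\frac{\sqrt z\,S}{(1-z^2)E},\qquad b=\frac{\sqrt z\,L}{E},\qquad\lambda_*=\frac{P^2}{S}.$$
The derivatives in $z$ are $S_z=2E$, $L_z=4P$, $E_z=6A$ and $P_z=3(1-z^2)$. Expanding gives
$$\frac{d}{dz}\frac1{\lambda_*}=\frac{2\,[\,9-2\kappa^2+3\kappa z+(6\kappa^2-9)z^2+10\kappa z^3+15z^4+3\kappa z^5+z^6\,]}{P^3},$$
$$\frac{d}{dz}\log b=\frac{3(1-z^2)\,[\,\kappa(1+10z^2+5z^4)+(4\kappa^2-6)z+20z^3+2z^5\,]}{2zLE},$$
$$E^2-P^2A=\kappa(6-\kappa^2)z+(27-\kappa^2)z^2+27\kappa z^3+(11\kappa^2+21)z^4+20\kappa z^5+9z^6-\kappa z^7-z^8.$$
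All three are positive for $0<z<1$ and $4\le\kappa^2\le9/2$. The third gives $\eta\le x$. By the first two, as $x$ increases from $1$ to $\infty$, $\lambda_*$ increases from $1$ and $b$ decreases from $1$ to $0$. Hence $g_*=b/(\lambda_*-1)$ decreases from $\infty$ to $0$. Let $x_g$ be its inverse.

Fix $g>0$ and put $\lambda=\lambda_*(x_g)$. From $\eta\rho'=1-\rho^2$ we obtain
$$\big(\eta^2(1-\rho^2)\big)'=2\eta(1-\rho^2)(\eta'-\rho),\qquad b'=-\rho(\eta'-\rho).$$
Also $\lambda_*b/(\lambda_*-1)=\mu(1-\rho^2)$. Therefore
$$\frac d{dx}\Phi_\lambda(\eta(x),x)=(b^2)'\Big[\frac\lambda{\lambda-1}-\frac{\lambda_*(x)}{\lambda_*(x)-1}\Big].$$
This is positive for $x<x_g$ and negative for $x>x_g$. For $x\le1$, the value $\Phi_\lambda(0,x)=\lambda x^2/(\lambda-1)$ is at most the right limit at $1$. So the global maximum is at $x_g$. There,
$$\Phi_\lambda+\lambda g^2=\mu^2\rho^2(1-\rho^2)+\lambda^2g^2=\mu^2(1-\rho^2).$$

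Lemma A.4 now gives $\mathcal L_\eta\le r(x_g+g)^2(1-\rho(x_g)^2)$. Conversely, for $\bar Q=x\mathbf u\mathbf v^\top$ and $\bar M=(x+g)\mathbf u\mathbf v^\top$, every profile has loss at least $(x+g)^2(1-\rho(x)^2)$. So $x_g$ attains the supremum defining $\Psi(g)$. The case $g=0$ follows by continuity. ∎

At $x_g$, the value $\eta_*$ also minimizes $\Phi_\lambda(\cdot,x_g)$, because $\eta(1-\rho^2)=\rho\lambda b/(\lambda-1)$ there. Thus $B(\lambda)=\Psi(g)-\lambda g^2$. For $\kappa=2$ we have $S=(1+z)^4$ and $\lambda_*=(2-z)^2$, which gives (5).

For the lower bounds, fix $K$ and let $\Theta=UV^\top$. Here $U,V$ are independent uniform $K$-frames, conditioned on all their entries being at most $C\sqrt{\log N/N}$ in absolute value. For large $C$, this event has probability $1-o(1)$.

**Lemma A.6 (Bayes risk).** *Fix $x,\mu,\tau\ge0$. Suppose all ratings are $\pm1$, and the logs have $p_{ui}=p$ and $\bar Q=x\Theta$. Suppose the trial and validation samples, if present, have $\bar M=\mu\Theta$. With $s^2=x^2+\tau\mu^2$,*
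$$\liminf\ \operatorname{mmse}(\Theta\mid\text{data})\ge K(1-\rho(s)^2).$$

*Proof. Step 1: Gaussian observations.* First observe $s\Theta+Z$, where $Z$ is Gaussian with variance $1/N$. Since $\|\Theta\|^2=K$, removing the conditioning increases the mmse by at most $o(1)$, so we remove it. By monotonicity in $s$, we may assume $s>1$. By transposition, assume $n\ge m$.

Let $(\sigma_j,\hat{\mathbf u}_j,\hat{\mathbf v}_j)$ be the observed singular triples. The posterior mean is equivariant under left and right orthogonal maps. It is therefore unchanged by flipping both signs of a singular pair, and by reflecting the complement of the column space. This forces it into the span of the matrices $\hat{\mathbf u}_j\hat{\mathbf v}_j^\top$. With $t_j=\hat{\mathbf u}_j^\top\Theta\hat{\mathbf v}_j$, we get
$$\operatorname{mmse}\ge K-\mathbb E\sum_jt_j^2,\qquad\sum_j|t_j|\le K.$$
Lemma A.1(b) gives $|t_j|\le\rho(s)+o(1)$ for $j\le K$. It remains to show that $\max_{j>K}|t_j|\to0$ in probability.

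For $j>K$,
$$\sigma_{\min}\big((I-UU^\top)Z\big)\le\sigma_j\le\|Z\|_{\rm op}.$$
By [2], these singular values lie within $o(1)$ of $[\sqrt{\kappa-2},y_+]$. The densities of $\nu_1,\nu_2$ vanish at most like a square root on this interval. So for each $\epsilon>0$ there is a finite family of continuous functions $F:\mathbb R\to[0,1]$, each with $\nu_1(F^2),\nu_2(F^2)\ge c\epsilon^{3/2}$, such that each of these $\sigma_j$ has some $F$ supported within $2\epsilon$ of it.

Let $\phi=(\hat{\mathbf u}_j,\hat{\mathbf v}_j)/\sqrt2$, and let $\boldsymbol\Theta$ be the dilation of $\Theta$. The equation $(H-\sigma_j)\phi=-s\boldsymbol\Theta\phi$ gives $\|F(H)\boldsymbol\Theta\phi\|\le2\epsilon$.

The frames are uniform and independent of $Z$. So the compression of $F(H)^2-(F^2)^\circ$ to their $2K$-dimensional span tends to zero, and
$$\|F(H)\boldsymbol\Theta\phi\|^2\ge(c\epsilon^{3/2}-o(1))\|\boldsymbol\Theta\phi\|^2.$$
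Thus, with probability tending to one, $|t_j|\le\|\boldsymbol\Theta\phi\|^2\le C\sqrt\epsilon$ for all $j>K$. This proves the Gaussian bound.

*Step 2: compare the channels.* Restore the conditioning. The entries of $Q$, and of $M$ when it is sampled, are bounded by some $\theta=O(\log N/\sqrt d)=o(1)$.

Let $q$ be any random variable with $|q|\le\theta$. A $\pm1$ rating of mean $q$, revealed with probability $p$, carries information $p[\mathbb E\varphi(q)-\varphi(\mathbb Eq)]$, where $\varphi''(q)=1/(1-q^2)$. This equals
$$\tfrac p2\operatorname{Var}(q)\,(1+O(\theta^2)).\tag{12}$$
The observation $\sqrt p\,q+\xi$ also carries information (12). To see this, consider signal-to-noise ratio $t\le p$. By Cauchy–Schwarz, the variance of the posterior mean is at most $\operatorname{Var}(q)$ times the mean $\chi^2$-divergence of the posterior from the prior. By convexity, that mean divergence is at most $e^{4t\theta^2}-1$. Now apply Lemma A.1(c).

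Replace the log and trial entries by their Gaussian counterparts one at a time. At each step, apply (12) conditionally on all other observations. The information about $\Theta$ changes in total by
$$O(\theta^2)\,p\,\mathbb E\big(\|Q\|^2+\tau\|M\|^2\big)=O(\theta^2N)=o(N).$$
The validation set carries at most $n_v\,\mathbb E\|M\|^2/N^2=O(n_v/d)=o(N)$, so it can be dropped. Both comparisons remain valid in the presence of an extra observation $Y_\delta=\sqrt{\delta N}\,\Theta+\xi$.

*Step 3: return to the mmse.* The Gaussian observations combine into a single one with amplitude $s$. Write $\operatorname{mmse}_G(s)$ for its mmse. Step 2 and Lemma A.1(c) give
$$\tfrac{\delta N}2\operatorname{mmse}(\Theta\mid\text{data})\ \ge\ I(\Theta;Y_\delta\mid\text{data})\ \ge\ \tfrac{\delta N}2\operatorname{mmse}_G\big(\sqrt{s^2+\delta}\big)-o(N).$$
Apply Step 1 and let $\delta\to0$. ∎

**Realizing the hard instances.** Let $Q,M$ have entries that are uniformly $o(1)$. Take $p_{ui}=p$ and $h_{ui}=R_{ui}\in\{\pm1\}$. Give $R_{ui}$ mean $Q_{ui}$ when exposed, and mean $Q'_{ui}=Q_{ui}+(M_{ui}-Q_{ui})/(1-p)$ otherwise. Its overall mean is $M_{ui}$. The odds ratio in (1) is $(1\pm Q_{ui})/(1\pm Q'_{ui})$, so we can take
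$$\log\Gamma_{ui}=(1+o(1))\,|M_{ui}-Q_{ui}|\tag{13}$$
uniformly over pairs.

**Proof of Theorem 3.1.** (a) Prediction errors are nonnegative, so the RD adversary sets every weight to the common upper endpoint. The RD loss is then a positive multiple of the IPS loss. For BRD, the nominal weights are feasible. For a benchmark $\phi_0$ that minimizes the IPS loss,
$$\mathcal L_{BRD}(\phi)\ge\mathcal L_{IPS}(\phi)-\mathcal L_{IPS}(\phi_0)\ge0=\mathcal L_{BRD}(\phi_0).$$
Equality must hold at every BRD minimizer.

(b) The expected IPS loss is $\|\hat M-Q\|^2/N^2$ plus a constant. Let $S_1,S_2$ be rank-one sign matrices with orthogonal row spaces and orthogonal column spaces. Let $a=(1+\sqrt5)/2$. For small $t$, put $Q=t((1+\epsilon)S_1+S_2)$ and $M=taS_2$. The rank-one minimizer is $t(1+\epsilon)S_1$. As $\epsilon\to0$, the ratio tends to $(1+a^2)/(1+(a-1)^2)=a^2$. ∎

**Proof of Theorem 4.1.** (a) Put $g=\Delta\sqrt{d/r}$, so that $k=r(1+g^2)\le5d$. By (11) and Lemma A.5, $d\cdot\operatorname{Risk}\le r\Psi(g)+o(k)$. Finally, $k\le r\Psi(g)$.

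(b) The upper bound follows from (a) and $\Delta\le\gamma$. For the lower bound, fix $x\ge0$ and $g'\in[0,g)$, or $g'=0$ if $g=0$. Take $K=r$, $\bar Q=x\Theta$ and $\bar M=(x+g')\Theta$. By (13), these instances lie in $\mathcal P(r,\gamma)$ for large $N$. By Lemma A.6, their Bayes risk, multiplied by $d/r$, is asymptotically at least $(x+g')^2(1-\rho(x)^2)$. Let $g'\to g$ and optimize over $x$. ∎

**Proof of Theorem 4.2.** The same prior and Lemma A.6 give the lower bound $\Psi_\tau(g)$.

By Lemma A.1(d), with $\epsilon\to0$ slowly, BCRS matches its best candidate up to a factor $1+o(1)$ and an additive $o(1/d)$. This proves the no-harm bound. With Theorem 4.1, it also settles $\tau=0$. Let $\tau>0$. It remains to find a good $\alpha$.

The argument of $f_N$ in (4) has mean within distance $\alpha g\sqrt r/s_\alpha$ of $\bar M/s_\alpha$. By (11) and Lemma A.5, uniformly in $\alpha$,
$$\tfrac dr\operatorname{Risk}(\hat M_\alpha)\le s_\alpha^2\,\Psi(\alpha g/s_\alpha)+o(1).\tag{14}$$
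The main term is continuous in $\alpha$, so the grid loses nothing in the limit. If $g=0$, the choice $\alpha=1/(1+\tau)$ gives $\kappa/(1+\tau)=\Psi_\tau(0)$.

Let $g>0$. For $\alpha\in(0,1]$, put $\xi_\alpha=x_{\alpha g/s_\alpha}$ and $\mu_\alpha=s_\alpha\xi_\alpha+\alpha g$. The main term in (14) equals $\mu_\alpha^2(1-\rho(\xi_\alpha)^2)$. Consider the continuous function
$$\alpha\mapsto(1-\alpha)(\mu_\alpha-g)-\alpha\tau\mu_\alpha.$$
It is negative at $\alpha=1$. It tends to $+\infty$ as $\alpha\to0$, because $\xi_\alpha\to\infty$. So it has a root in $(0,1)$.

At the root, $x:=\mu_\alpha-g$ is positive, and $(\alpha,1-\alpha)$ is proportional to $(x,\tau\mu_\alpha)$. Hence
$$\xi_\alpha=\frac{\alpha x+(1-\alpha)\mu_\alpha}{s_\alpha}=\sqrt{x^2+\tau(x+g)^2}.$$
The main term in (14) is therefore at most $\Psi_\tau(g)$. ∎

**Proof of Theorem 4.3.** (a) Combine (11) with Lemma A.4, and note that $k\le\lambda d\Delta^2+B(\lambda)r$.

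(b) Fix $x,\mu\ge0$ and integers $1\le r\le K$, and put $\pi=r/K$. Take $\bar Q=x\Theta$ and $\bar M=\mu U_IV_I^\top$, where $I$ is an independent uniform set of $r$ columns. The other $K-r$ components are created by the confounder. The squared bias is
$$\|\bar Q-\bar M\|^2=r\big[(\mu-x)^2+(\pi^{-1}-1)x^2\big].$$
The logs are independent of $I$, and $\mathbb E[\bar M\mid U,V]=\pi\mu\Theta$. By Lemma A.6, the Bayes risk for $\bar M$ is asymptotically at least
$$\mu^2(r-\pi^2K)+\pi^2\mu^2K(1-\rho^2)=r\mu^2(1-\pi\rho^2),\qquad\rho=\rho(x).$$
By (13) and the hypothesis,
$$B'\ge\mu^2(1-\pi\rho^2)-\lambda(\mu-x)^2-\lambda(\pi^{-1}-1)x^2.\tag{15}$$
By continuity, this holds for every $\pi\in(0,1]$.

Given $x>0$, put $\eta=\eta_\lambda(x)$ and $\mu=(\lambda x-\eta\rho)/(\lambda-1)$. The definition of $\eta_\lambda$ gives $\eta\le\rho\mu$. If equality holds, take $\pi=1$. Otherwise $\eta^2=\lambda x^2$, and we take $\pi=\eta/(\rho\mu)$. In both cases, the right side of (15) equals
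$$\eta^2-2\eta\rho\mu+\mu^2-\lambda(\mu-x)^2=\Phi_\lambda(\eta,x).$$
Take the supremum over $x$. ∎

**Proof of Corollary 5.1.** At $\lambda=25/16$, (5) gives $B(\lambda)=25/8$. Theorems 4.1(b) and 4.3(a) then give $\Psi(g)\le\frac{25}{16}(g^2+2)$, which bounds the risk of CRS.

For the lower bound, take $K=r-1$, $\bar Q=x\Theta$ and $M=Q\pm(1-\epsilon)\gamma\mathbf 1\mathbf 1^\top$, with an independent fair sign. By (13), the common value $\Gamma=e^\gamma$ is admissible for large $N$. The logs do not depend on the sign. By Lemma A.6, $d$ times the Bayes risk is asymptotically at least
$$(1-\epsilon)^2rg^2+(r-1)x^2(1-\rho(x)^2).$$
As $\epsilon\to0$ and $x\to\infty$, this tends to $rg^2+2(r-1)\ge(r-1)(g^2+2)$. ∎

### A.2 Algorithm

**Algorithm 2: Benchmarked CRS (BCRS)**

1. Choose $J_N\to\infty$ with $d\log J_N=o(n_v)$.
2. Compute $\hat M_\alpha$ from (4) for $\alpha\in\{0,1/J_N,\dots,1\}$. If $\tau=0$, compute only $\hat M_1$.
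3. Add the benchmark $\hat M^{(0)}$ to the candidates.
4. Return the candidate with the smallest squared error on the validation set.
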